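\documentclass[10pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\expec}{\mathbb{E}}
\newcommand{\law}{\mathcal{L}}
\newcommand{\GPU}{\operatorname{GP}_U}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\gmax}{\bar\gamma}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\renewcommand{\Re}{\operatorname{Re}}
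\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\bzero}{\bm{0}}
\newcommand{\bgamma}{\bm{\gamma}}
\newcommand{\bsigma}{\bm{\sigma}}
\newcommand{\bkappa}{\bm{\kappa}}
\newcommand{\brho}{\bm{\rho}}
\newcommand{\beps}{\bm{\varepsilon}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bA}{\bm{A}}
\newcommand{\br}{\bm{r}}
\newcommand{\bS}{\bm{S}}
\newcommand{\bU}{\bm{U}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bX}{\bm{X}}

\begin{document}

\title[Generalized Pareto vectors with unequal shapes]{Linear combinations of multivariate generalized Pareto vectors with unequal shape parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Nonnegative weighted sums of the components of a multivariate generalized Pareto (GP) vector have exactly GP excesses when the shape parameters are equal. We determine how far this hypothesis can be relaxed for vectors without mass at $-\infty$. Fix scales $\sigma_j$, shapes $\gamma_j$ that are not all equal, weights $a_j>0$ and a threshold $u\ge0$. Some dependence structure makes the weighted sum exactly GP above $u$ if and only if no shape is zero, both signs occur, and $u+\sum_j a_j\sigma_j/\gamma_j\ge0$. The vector can then be chosen absolutely continuous. If the positive shapes coincide, an explicit model built from exponential and positive stable variables works for all admissible weights at once. In dimension two it gives all solutions without mass on the lower boundaries. If the positive shapes differ, no single vector works for more than a Lebesgue null set of weights. Finally, the image of an absolutely continuous GP vector under a nonnegative matrix of full column rank is conditionally GP only if no row mixes different shapes.
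\end{abstract}

\maketitle

\section{Introduction}

The damage done by an extreme episode often depends on a weighted sum of its components, such as the loss on a portfolio or the rainfall over a catchment. Such a sum can be analysed in two ways. One can fit a univariate generalized Pareto (GP) distribution to its excesses, or one can fit a multivariate GP distribution \citep{RT06} to the components and then aggregate. It is natural to ask when the two models are compatible.

One sufficient condition is known. Suppose that the GP vector $\bX$ has scale parameters $\sigma_1,\ldots,\sigma_d$ and a common shape parameter $\gamma$. For nonnegative weights, the sum $\ba\cdot\bX=\sum_j a_jX_j$, conditioned to be positive, is then GP with scale $\ba\cdot\bsigma$ and shape $\gamma$ \citep{RSW18a}. This was extended in \citet[Proposition~9.1]{RSW18b} to the joint law of several sums, and \citet{KRSW19} turned it into a model diagnostic. The survey of \citet[Proposition~2.5]{NS24} states the property under the same hypothesis. For unequal shapes, \citet{RT22} describe the first-order tail behaviour of bivariate sums. We are not aware of earlier work on whether the exact property can survive.

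It can. Consider the density
\begin{equation}
\label{eq:example}
 h(x_1,x_2)\propto\frac{1-x_2}{\{1+(1+x_1)(1-x_2)\}^{5/2}},
 \qquad x_1>-1,\quad x_2<1,\quad \max(x_1,x_2)>0 .
\end{equation}
This is a bivariate GP density with unit scales and with shapes $1$ and $-1$. Integrating first over $x_1$ and putting $w=1-x_2$, we get, for $x\ge0$,
\[
 \Pr[X_1+X_2>x]\propto\int_0^\infty(w^2+xw+1)^{-3/2}\,\diff w=\frac{2}{2+x}.
\]
So the sum, given that it is positive, is GP with scale $2$ and shape $1$, just as if both shapes were equal to $1$.

The purpose of this paper is to find the exact extent of this phenomenon, for GP vectors without mass at $-\infty$. For a single sum with positive weights, we give a necessary and sufficient condition on the marginal parameters, the weights and the threshold. Necessity rests on analytic continuation of the tail of the sum to levels below the threshold. Sufficiency is explicit when the positive shapes coincide, and in general it needs an iterative construction.

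The explicit model combines two known devices. The first writes a heavy-tailed GP variable as a gamma mixture of exponentials; see \citet{BS17} and \citet{LKN26} for its use in modelling extremes. The second is mixing over positive stable variables, as in \citet{Hou86}, \citet{Tawn90} and \citet{FNR09}. Here the stable indices are tuned to the shape parameters, so that the short-tailed components merely translate the tail of the sum.

Section~\ref{sec:basics} collects the facts that we need, and Section~\ref{sec:model} presents the explicit model. The main result, on a single sum, is in Section~\ref{sec:one}, together with a uniqueness theorem in dimension two. We then ask how many sums of one vector can be GP (Section~\ref{sec:many}) and, for absolutely continuous vectors and matrices of full column rank, when several sums are jointly GP (Section~\ref{sec:matrix}). The proofs are in Appendix~\ref{app:proofs}, apart from the iterative construction, which occupies Appendix~\ref{app:suppl}.

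\subsection*{Notation}
Vectors are set in bold. Arithmetic and inequalities act on them componentwise, except for inner products $\ba\cdot\bx$ and matrix products $\bA\bx$. The ratio $(e^{\gamma z}-1)/\gamma$ means $z$ when $\gamma=0$. We put $\gmax=\max_j\gamma_j$ and, if $\gmax>0$, also $\alpha=1/\gmax$. The law of $\bX$ is $\law(\bX)$. Results in \citet{RSW18b} are numbered as in the arXiv version.

\section{Basics}
\label{sec:basics}

Let $\bsigma\in(0,\infty)^d$ and $\bgamma\in\reals^d$. By \citet[Section~4]{RSW18b}, see also \citet{FdH14}, the GP vectors with marginal parameters $(\bsigma,\bgamma)$ are, in law, the vectors
\begin{equation}
\label{eq:X}
 \bX=\bsigma\,\frac{e^{\bgamma(\bS+E)}-1}{\bgamma}.
\end{equation}
Here $E$ is unit exponential and independent of the spectral vector $\bS\in[-\infty,0]^d$, which satisfies $\max(\bS)=0$ almost surely and $\Pr[S_j>-\infty]>0$ for every $j$.

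We call $\bX$ \emph{finite} if $\bX\in\reals^d$ almost surely. This means that $S_j>-\infty$ almost surely whenever $\gamma_j\le0$. If $\bS\in\reals^d$ almost surely, then $\bX$ has \emph{no mass on the lower boundaries}. A vector with a Lebesgue density has both properties.

The intensity measure of $\bX$ is
\begin{equation}
\label{eq:Lambda}
 \Lambda(B)=\int_{\reals}\Pr\Bigl[\bsigma\,\frac{e^{\bgamma(\bS+t)}-1}{\bgamma}\in B\Bigr]\,e^{-t}\,\diff t .
\end{equation}
It agrees with $\law(\bX)$ on $\{\bx:\bx\not\le\bzero\}$, and a change of variables gives
\begin{equation}
\label{eq:flow}
 \Lambda(\Psi_tB)=e^{-t}\Lambda(B),\qquad\text{where }\ \Psi_t\bx=e^{\bgamma t}\bx+\bsigma(e^{\bgamma t}-1)/\bgamma .
\end{equation}

We use two more facts from \citet[Propositions~4.7 and~8.1]{RSW18b}. First, let $\bU$ be a random vector with $0<\expec[e^{U_j}]<\infty$ for all $j$. It generates a GP distribution, denoted $\GPU(\bsigma,\bgamma,\law(\bU))$, through
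\begin{equation}
\label{eq:GPU}
 \Pr[\bX\in B]=\frac{1}{\expec[e^{\max(\bU)}]}\int_{\reals}\Pr\Bigl[\bsigma\,\frac{e^{\bgamma(\bU+t)}-1}{\bgamma}\in B\Bigr]\,e^{-t}\,\diff t,
 \qquad B\subset\{\bx:\bx\not\le\bzero\}.
\end{equation}
Second, for nonempty $J\subset\{1,\ldots,d\}$, the law of $\bX_J=(X_j)_{j\in J}$ given $\bX_J\not\le\bzero$ is GP with parameters $(\bsigma_J,\bgamma_J)$. Components with weight zero can therefore be deleted, and it suffices to study positive weights.

\begin{definition}
A random variable $Y$ is \emph{GP above $u$} if $\Pr[Y>u]>0$ and $\law(Y-u\mid Y>u)$ is a univariate GP distribution.
\end{definition}

If no shape parameter is zero, we put
\begin{equation}
\label{eq:m}
 m(\ba)=\sum_{j=1}^d a_j\sigma_j/\gamma_j .
\end{equation}
The number $-\sigma_j/\gamma_j$ bounds $X_j$ from below if $\gamma_j>0$ and from above if $\gamma_j<0$. Thus $-m(\ba)$ is the weighted sum of these bounds.

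\section{The exponential--stable model}
\label{sec:model}

Suppose that no shape is zero, that the sets $P=\{j:\gamma_j>0\}$ and $N=\{j:\gamma_j<0\}$ are nonempty, and that $\gamma_j=\gmax$ for all $j\in P$. The negative shapes are arbitrary. For $j\in N$, let $\lambda_j>0$ and let $V_j$ be positive stable with
\begin{equation}
\label{eq:stable}
 \expec[e^{-sV_j}]=\exp(-\lambda_js^{\beta_j}),\quad s\ge0,\qquad\text{where }\ \beta_j=\frac{\gmax}{\gmax-\gamma_j}\in(0,1).
\end{equation}
Let $Z$ be unit exponential, and let all these variables be independent.

\begin{definition}
\label{def:model}
The \emph{exponential--stable model} is the distribution $\GPU(\bsigma,\bgamma,\law(\bU))$ with $e^{U_j}=Z^{1/\gmax}$ for $j\in P$ and $e^{U_j}=V_j^{1/\gamma_j}$ for $j\in N$.
\end{definition}

The model is well defined, since positive stable variables have negative moments of all orders. If $|P|=1$, it has a density and the components of $\bU$ are independent. If $|P|>1$, the components indexed by $P$ are completely dependent.

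\begin{proposition}
\label{prop:model}
Let $\bX$ follow the exponential--stable model and let $\ba\in(0,\infty)^d$. Put
\[
 c_j=a_j\sigma_j/|\gamma_j|,\qquad c=\sum_{j\in P}c_j,\qquad b=\sum_{j\in N}\lambda_j\,c_j^{\beta_j}c^{1-\beta_j}.
\]
Then, for all $x\ge\max\{0,-m(\ba)\}$,
\begin{equation}
\label{eq:modeltail}
 \Pr[\ba\cdot\bX>x]=\frac{\Gamma(1+\alpha)}{\expec[e^{\max(\bU)}]}\Bigl(\frac{c}{x+m(\ba)+b}\Bigr)^{\alpha}.
\end{equation}
Hence $\ba\cdot\bX$ is GP above every $u\ge\max\{0,-m(\ba)\}$, with shape $\gmax$ and scale $\gmax\{u+m(\ba)+b\}$.
\end{proposition}

\begin{remark}[Link with the Dirichlet model]
Let $d=2$ and $\gamma_2=-\gamma_1<0$. Then $\beta_2=1/2$, so $1/V_2$ is a gamma variable with shape $1/2$. The dependence structure is therefore of the scaled extremal Dirichlet type of \citet{BN17}. For $\gamma_1=1$ it is the Dirichlet model of \citet{CT91} with parameters $(1,1/2)$; see \citet{Seg12} for the gamma representation. The choice $\bsigma=(1,1)$, $\bgamma=(1,-1)$, $\lambda_2=2$ gives \eqref{eq:example}.
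\end{remark}

\section{A single linear combination}
\label{sec:one}

For one given sum, the restrictions on the signs and on the threshold in Proposition~\ref{prop:model} cannot be weakened. The equality of the positive shapes, on the other hand, can be dropped.

\begin{theorem}
\label{thm:one}
Let $\bsigma,\ba\in(0,\infty)^d$ and $u\ge0$, and suppose that $\gamma_1,\ldots,\gamma_d$ are not all equal. The following statements are equivalent.
\begin{enumerate}[\rm(i)]
\item There is a finite GP vector $\bX$ with marginal parameters $(\bsigma,\bgamma)$ such that $\ba\cdot\bX$ is GP above $u$.
\item There is such a vector with a Lebesgue density.
\item No $\gamma_j$ is zero, $\min_j\gamma_j<0<\max_j\gamma_j$, and $u+m(\ba)\ge0$.
\end{enumerate}
For every vector as in {\rm(i)}, the excess of the sum over $u$ has shape $\gmax$ and a scale larger than $\gmax\{u+m(\ba)\}$. Under {\rm(iii)}, every such scale is attained by a vector with a density.
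\end{theorem}

In particular, if unequal shapes are all nonnegative, or all nonpositive, then no positively weighted sum of a finite GP vector is GP above any threshold $u\ge0$.

The difficult part of the construction concerns the components with $0<\gamma_j<\gmax$. They add unwanted powers of $x$ to the tail of the sum. We cancel these exactly by modifying the joint law of the short-tailed components. The modification keeps the measure positive because the gamma function is negative on $(-1,0)$.

In dimension two, the solutions can be listed.

\begin{theorem}
\label{thm:unique}
Let $\bX$ be a bivariate GP vector with $\gamma_1\ne\gamma_2$ and no mass on the lower boundaries. If $\ba\cdot\bX$ is GP above $u$ for some $\ba\in(0,\infty)^2$ and some $u\ge0$, then $\gamma_1\gamma_2<0$ and $\bX$ follows the exponential--stable model.
\end{theorem}

\begin{remark}[Mass at $-\infty$]
Finiteness cannot be omitted from Theorem~\ref{thm:one}. Let $\bsigma=(1,1)$ and $\bgamma=(1,0)$, and let $\bS$ equal $(0,-\infty)$ or $(-\infty,0)$ with probability $1/2$ each. Then $X_1+X_2$ is either $-\infty$ or $E-1$, and so it is GP above zero.
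\end{remark}

\section{Sets of weights}
\label{sec:many}

The vector in Theorem~\ref{thm:one} may depend on the weights. We now fix $\bX$ and consider
\[
 \mathcal A(\bX)=\{\ba\in(0,\infty)^d:\ \ba\cdot\bX\text{ is GP above some }u\ge0\}.
\]

\begin{theorem}
\label{thm:many}
Fix $(\bsigma,\bgamma)$, with shapes that are not all equal.
\begin{enumerate}[\rm(i)]
\item For a finite GP vector $\bX$ with these parameters, $\mathcal A(\bX)$ is either a Lebesgue null set or all of $(0,\infty)^d$. In the second case, $\ba\cdot\bX$ is GP above $u\ge0$ if and only if $u+m(\ba)\ge0$.
\item The second case occurs for some such $\bX$ if and only if no shape is zero, both signs occur, and all positive shapes are equal.
\end{enumerate}
\end{theorem}

The exponential--stable model is thus optimal in two respects. It covers every vector of unequal shapes for which more than a null set of weights is possible, and it works at every possible threshold. At threshold zero, its weights are those in the half-space $m(\ba)\ge0$. This half-space never contains all of $(0,\infty)^d$, which leads to a converse of the known result.

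\begin{corollary}
\label{cor:converse}
A finite GP vector $\bX$ has equal shape parameters if and only if $\ba\cdot\bX$ is GP above zero for every $\ba\in(0,\infty)^d$.
\end{corollary}

\section{Linear transformations}
\label{sec:matrix}

Proposition~9.1 in \citet{RSW18b} concerns the joint law of $\bA\bX$. Call the $i$-th row of $\bA=(a_{i,j})$ \emph{mixed} if $a_{i,j}>0$ and $a_{i,k}>0$ for some $j,k$ with $\gamma_j\ne\gamma_k$. In the exponential--stable model, mixed rows can each have GP excesses. The next result shows that they cannot be part of a jointly GP vector that determines $\bX$, provided $\bX$ has a density.

\begin{theorem}
\label{thm:matrix}
Let $\bX$ be a GP vector with a Lebesgue density. Let $\bA\in[0,\infty)^{n\times d}$ have rank $d$ and no zero rows. Then $\law(\bA\bX\mid\bA\bX\not\le\bzero)$ is a GP distribution if and only if no row of $\bA$ is mixed.
\end{theorem}

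The new part is necessity; sufficiency follows from the argument of \citet{RSW18b}. We do not treat matrices whose rank lies strictly between $1$ and $d$.

\appendix

\section{Proofs}
\label{app:proofs}

\subsection*{Proofs for Section~\ref{sec:model}}

\begin{proof}[Proof of Proposition~\ref{prop:model}]
Put $y=x+m(\ba)\ge0$. Since $x\ge0$, formula \eqref{eq:GPU} applies, and the probability inside the integral is
\begin{align*}
 \Pr\Bigl[cZe^{\gmax t}>y+\sum_{j\in N}c_jV_je^{\gamma_jt}\Bigr]
 &=\exp(-ye^{-\gmax t}/c)\prod_{j\in N}\expec\bigl[\exp\{-(c_j/c)e^{(\gamma_j-\gmax)t}V_j\}\bigr]\\
 &=\exp\{-e^{-\gmax t}(y+b)/c\}.
\end{align*}
The last step uses \eqref{eq:stable} and $\beta_j(\gamma_j-\gmax)=-\gmax$. Integrating against $e^{-t}\,\diff t$ gives \eqref{eq:modeltail}.
\end{proof}

\subsection*{Proofs for Section~\ref{sec:one}}

Let $\bX$ be a finite GP vector and let $\ba\in(0,\infty)^d$. The random function
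\[
 F(t)=\sum_{j=1}^da_j\sigma_j\frac{e^{\gamma_j(S_j+t)}-1}{\gamma_j},
 \qquad\text{with}\quad F'(t)=\sum_{j=1}^da_j\sigma_je^{\gamma_j(S_j+t)}>0,
\]
is strictly increasing. Put $\tau(x)=\inf\{t:F(t)>x\}$. By \eqref{eq:Lambda},
\[
 K(x):=\Lambda\{\bx:\ba\cdot\bx>x\}=\expec[e^{-\tau(x)}],\qquad x\in\reals,
\]
and $K(x)=\Pr[\ba\cdot\bX>x]$ for $x\ge0$. Let $\tau_0$ be the nonrandom function obtained for $\bS=\bzero$. Since $\bS\le\bzero$, we have $\tau\ge\tau_0$. Hence $K$ is finite on $\reals$ if some $\gamma_j\le0$, and on $(-m(\ba),\infty)$ otherwise.

We write
\[
 w_0=\sum_{j:\gamma_j=0}a_j\sigma_j,\qquad R_j=a_j\sigma_je^{\gamma_jS_j}/|\gamma_j|\quad(\gamma_j\ne0),
\]
and, if $\gmax\ne0$, also $\bar R=\sum_{j:\gamma_j=\gmax}R_j$. If no shape is zero, we put $T(\ba,y)=K(y-m(\ba))$.

\begin{lemma}
\label{lem:analytic}
Suppose that $\gmax>0$.
\begin{enumerate}[\rm(a)]
\item If some shape is zero, then $K$ is real analytic on $\reals$.
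\item If no shape is zero, then $T$ is real analytic on $(0,\infty)^d\times(0,\infty)$. If moreover some shape is negative, then $T$ is also real analytic on $(0,\infty)^d\times(-\infty,0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a point of the domain in question, and let $\tau=\tau(x)$ for the corresponding $x$. Then $\tau$ is finite, with one exception: in case (b) with $y>0$, we have $\tau=\infty$ on the event that $S_j=-\infty$ for all $j$ with $\gamma_j>0$. This event does not depend on $(\ba,y)$ and contributes nothing to $T$, so we discard it.

Let $r=1/(3\max_j|\gamma_j|)$. For complex $\zeta$ with $|\zeta|\le r$, we have $|e^{\gamma_j\zeta}-1|\le1/2$ for all $j$. Thus $|F'(\tau+\zeta)-F'(\tau)|\le F'(\tau)/2$, and
\begin{equation}
\label{eq:rouche}
 |F(\tau+\zeta)-x-F'(\tau)\zeta|\le|\zeta|\,F'(\tau)/2 .
\end{equation}

In case (a), $F'(\tau)\ge w_0>0$. By \eqref{eq:rouche} and Rouch\'e's theorem, for complex $x'$ with $|x'-x|<rw_0/2$, the equation $F(\tau+\zeta)=x'$ has exactly one root in $|\zeta|<r$.

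In case (b), put $W_j(t)=\sigma_je^{\gamma_j(S_j+t)}/\gamma_j$ and $g=\min_j|\gamma_j|$. Then $F(t)-x=\sum_ja_jW_j(t)-y$ and
\[
 F'(\tau)\ge g\sum_ja_j|W_j(\tau)|\ge g|y| .
\]
Let $(\ba',y')$ be complex, with $|a_j'-a_j|<\epsilon a_j$ and $|y'-y|<\epsilon|y|$. Replacing $(\ba,y)$ by $(\ba',y')$ changes $\sum_ja_jW_j(\tau+\zeta)-y$ by at most $3\epsilon F'(\tau)/g$ on $|\zeta|\le r$. For $\epsilon<gr/6$, the equation $\sum_ja_j'W_j(\tau+\zeta)=y'$ therefore has exactly one root in $|\zeta|<r$.

In both cases the root is simple, so it depends holomorphically on the parameters. By uniqueness it is real when they are real. Thus $e^{-\tau}$ extends holomorphically to a nonrandom complex neighbourhood of the given point, where it is bounded by $e^{r-\tau_0(x)}$. Its expectation is then holomorphic as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Clearly (ii) implies (i).

\emph{(i) implies (iii).} Suppose first that $\gmax<0$. The upper endpoint of the sum is $x^*=-m(\ba)$. For $x<x^*$, we have $x^*-x=\sum_jR_je^{\gamma_j\tau(x)}$, and so
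\[
 (x^*-x)^{1/\gmax}K(x)=\expec\Bigl[\Bigl(\sum_jR_je^{(\gamma_j-\gmax)\tau(x)}\Bigr)^{1/\gmax}\Bigr].
\]
The shapes are not all equal, so this is strictly increasing in $x$. Its limit at $x^*$ is $\expec[\bar R^{1/\gmax}]$, which lies in $(0,\infty)$ because $a_j\sigma_j/|\gamma_j|\le R_j<\infty$. A GP tail with this limit behaviour is a multiple of $(x^*-x)^{-1/\gmax}$, contradicting strict monotonicity.

Suppose next that $\gmax=0$. Then $F(t)-w_0t$ is strictly increasing and bounded above by a nonrandom constant. Hence
\[
 e^{x/w_0}K(x)=\expec\bigl[\exp\{F(\tau(x))/w_0-\tau(x)\}\bigr]
\]
increases strictly to a finite positive limit. A GP tail with this limit behaviour is a multiple of $e^{-x/w_0}$, which is again a contradiction.

So $\gmax>0$. As $F(t)e^{-\gmax t}\to\bar R$ for $t\to\infty$, we have $x^\alpha e^{-\tau(x)}\to\bar R^\alpha$ for $x\to\infty$. The bound $\tau\ge\tau_0$ justifies dominated convergence, which gives
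\begin{equation}
\label{eq:first}
 \lim_{x\to\infty}x^\alpha K(x)=C:=\expec[\bar R^\alpha]\in(0,\infty).
\end{equation}
The GP law of the excess must therefore have shape $\gmax$. That is, $K(x)=C(x+b')^{-\alpha}$ for $x>u$, where $u+b'>0$. The right-hand side is unbounded near $-b'$. By the identity theorem, we obtain:
\begin{equation}
\label{eq:obstruction}
 \text{$K$ is not real analytic on any open interval containing $[-b',u]$.}
\end{equation}
By Lemma~\ref{lem:analytic}(a), no shape is zero. Put $b=b'-m(\ba)$. Since $K$ is analytic on $(-m(\ba),\infty)$, it follows from \eqref{eq:obstruction} that $b\ge0$, and from the identity theorem that
\begin{equation}
\label{eq:lomax}
 T(\ba,y)=C(y+b)^{-\alpha}\qquad\text{for all }y>0 .
\end{equation}

If all shapes were positive, then for $y>0$ and $\tau=\tau(y-m(\ba))$ we would have
\[
 y^\alpha T(\ba,y)=\expec\Bigl[\Bigl(\sum_jR_je^{(\gamma_j-\gmax)\tau}\Bigr)^\alpha\Bigr]>\expec[\bar R^\alpha]=C,
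\]
because $\Pr[R_j>0]>0$ for every $j$. This contradicts $b\ge0$. Hence some shape is negative. Then $T(\ba,0)<\infty$, which forces $b>0$. Moreover $K$ is analytic on $(-\infty,-m(\ba))$, so \eqref{eq:obstruction} gives $u\ge-m(\ba)$. This proves (iii). The scale of the excess is $\gmax\{u+m(\ba)+b\}$, which exceeds $\gmax\{u+m(\ba)\}$.

\emph{(iii) implies (ii).} Split the indices into
\[
 J=\{j:\gamma_j=\gmax\},\qquad I=\{j:0<\gamma_j<\gmax\},\qquad N=\{j:\gamma_j<0\},
\]
where $I$ may be empty. Put $\rho_j=\gamma_j/\gmax$ for $j\in I$ and $\kappa_j=-\gamma_j/\gmax$ for $j\in N$. For $\beps\in[0,\infty)^I$ and $\br\in(0,\infty)^N$, the function
\begin{equation}
\label{eq:psi}
 \psi(v)=v+\sum_{j\in I}\varepsilon_jv^{\rho_j}-\sum_{j\in N}r_jv^{-\kappa_j}
\end{equation}
is an increasing bijection from $(0,\infty)$ onto $\reals$. Define
\[
 k(y;\beps,\br)=\{\psi^{-1}(y)\}^{-\alpha}=\int_0^\infty\ind\{\psi(v)>y\}\,\alpha v^{-\alpha-1}\,\diff v .
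\]
Rescaling $v$ shows that, for $L>0$,
\begin{equation}
\label{eq:scaling}
 k(y;L^{1-\brho}\beps,L^{1+\bkappa}\br)=L^{-\alpha}k(y/L;\beps,\br).
\end{equation}

Let $b>0$. Proposition~\ref{prop:nu} below provides a finite, absolutely continuous measure $\nu$ on $(0,\infty)^I\times(0,\infty)^N$ such that
\begin{gather}
\label{eq:nu1}
 \int k(y;\beps,\br)\,\diff\nu=(y+b)^{-\alpha},\qquad y>0,\\
\label{eq:nu2}
 \int\Bigl(\sum_{j\in I}\varepsilon_j^{\alpha/\rho_j}+\sum_{j\in N}r_j^{-\alpha/\kappa_j}\Bigr)\diff\nu<\infty .
\end{gather}
Let $(\beps,\br)$ have law proportional to $\nu$. Independently, let $\bm D$ be uniform on the unit simplex in $\reals^J$. Define $\bU$ by requiring $a_j\sigma_je^{\gamma_jU_j}/|\gamma_j|$ to equal $D_j$, $\varepsilon_j$ or $r_j$, for $j$ in $J$, $I$ or $N$, respectively. By \eqref{eq:nu2}, $0<\expec[e^{U_j}]<\infty$ for all $j$.

Let $\bX\sim\GPU(\bsigma,\bgamma,\law(\bU))$. Substitute $v=e^{\gmax t}$ in \eqref{eq:GPU}. Then $e^{-t}\,\diff t=\alpha v^{-\alpha-1}\,\diff v$, and the weighted sum becomes $\psi(v)-m(\ba)$. By \eqref{eq:nu1}, the probability $\Pr[\ba\cdot\bX>x]$ is proportional to $\{x+m(\ba)+b\}^{-\alpha}$ for $x>u$. So the sum is GP above $u$ with scale $\gmax\{u+m(\ba)+b\}$, where $b>0$ was arbitrary. Finally, the map $(v,\bm D,\beps,\br)\mapsto(v\bm D,\beps v^{\brho},\br v^{-\bkappa})$, with $\bm D$ in the open simplex, is a diffeomorphism onto $(0,\infty)^d$. Hence $\bX$ has a density.
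\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
By Theorem~\ref{thm:one} and its proof, we may assume that $\gamma_1>0>\gamma_2$ and that \eqref{eq:lomax} holds with $b>0$. Put $\kappa=-\gamma_2/\gamma_1$ and $\beta=1/(1+\kappa)$. Define a finite measure on $(0,\infty)$ by
\[
 \mu(B)=\expec[R_1^\alpha\,\ind\{R_2R_1^\kappa\in B\}].
\]
Substitute $v=R_1e^{\gamma_1t}$ in \eqref{eq:Lambda}. This shows that $\Lambda$ is the image of $\alpha v^{-\alpha-1}\,\diff v\,\mu(\diff r)$ under the map $(v,r)\mapsto(v,-rv^{-\kappa})/\ba-\bsigma/\bgamma$.

Write $k(y;r)$ for the kernel above, with $I=\varnothing$. Then $T(\ba,y)=\int k(y;r)\,\mu(\diff r)$. By \eqref{eq:scaling} and Tonelli's theorem, for $0<q<\alpha$,
\[
 C\int_0^\infty\frac{y^{q-1}}{(y+b)^\alpha}\,\diff y
 =\int_0^\infty y^{q-1}k(y;1)\,\diff y\ \int_0^\infty r^{\beta(q-\alpha)}\,\mu(\diff r).
\]
The first factor on the right is finite and positive, since $0<k(y;1)\le\min(1,y^{-\alpha})$. So $b$ determines the Mellin transform of $\mu/C$ on an open interval on which it is finite. It therefore determines $\mu/C$ and $\Lambda/C$, and hence $\law(\bX)$. By Proposition~\ref{prop:model}, every $b>0$ arises from an exponential--stable model.
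\end{proof}

\subsection*{Proofs for Section~\ref{sec:many}}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
(i) Suppose that $\mathcal A(\bX)$ is not a null set. By Theorem~\ref{thm:one}, no shape is zero and both signs occur. By \eqref{eq:first} and Lemma~\ref{lem:analytic}, the function $\partial_y^2\{T(\ba,y)^{-\gmax}\}$ is real analytic on $(0,\infty)^d\times(0,\infty)$. By \eqref{eq:lomax}, it vanishes whenever $\ba\in\mathcal A(\bX)$. A nonzero real analytic function on a connected open set has a null zero set. Applying this for each fixed $y$, we see that the function vanishes identically.

Thus $T(\ba,y)^{-\gmax}$ is affine in $y>0$ for every $\ba$. By \eqref{eq:first} and $T(\ba,0)<\infty$, formula \eqref{eq:lomax} holds with some $b=b(\ba)>0$. So $\ba\cdot\bX$ is GP above every $u\ge0$ with $u+m(\ba)\ge0$. By Theorem~\ref{thm:one}, it is GP above no other $u\ge0$.

(ii) Sufficiency is Proposition~\ref{prop:model}. For necessity, it remains to show that the positive shapes are equal. Let $P=\{j:\gamma_j>0\}$. Take $a_j=1$ for $j\in P$ and $a_j=\eta$ otherwise. For small $\eta>0$ we have $m(\ba)>0$, so $\Pr[\ba\cdot\bX>x]^{-\gmax}$ is affine in $x\ge0$.

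Since $\bX$ is finite, $\ba\cdot\bX\to Y=\sum_{j\in P}X_j$ as $\eta\to0$. By \eqref{eq:X}, the variable $Y$ is unbounded above and has no atoms in $[0,\infty)$. Hence $\Pr[Y>x]^{-\gmax}$ is affine in $x\ge0$, and $Y$ is GP above zero. Now apply Theorem~\ref{thm:one} to $\law(\bX_P\mid\bX_P\not\le\bzero)$. This law has no negative shape, so its shapes must be equal.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:converse}]
If the shapes are equal, apply \citet[Proposition~9.1]{RSW18b}; finiteness ensures that $\Pr[\ba\cdot\bX>0]>0$. If they are not, then condition (iii) of Theorem~\ref{thm:one} with $u=0$ fails for some $\ba$. Indeed, it requires a negative shape, and a large weight on that component makes $m(\ba)$ negative.
\end{proof}

\subsection*{Proofs for Section~\ref{sec:matrix}}

\begin{proof}[Proof of Theorem~\ref{thm:matrix}]
Let $\bA_i$ be the $i$-th row, let $\xi_i=\max\{\gamma_j:a_{i,j}>0\}$, and let $\Omega=\{\bm y\in\reals^n:\bm y\not\le\bzero\}$. For an unmixed row, put
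\[
 U_i=\xi_i^{-1}\log\sum_jp_{i,j}e^{\xi_iS_j},\qquad p_{i,j}=a_{i,j}\sigma_j/\bA_i\bsigma,
\]
with $U_i=\sum_jp_{i,j}S_j$ if $\xi_i=0$. Then $U_i\le0$ and $\bA_i\bX=\bA_i\bsigma\,(e^{\xi_i(U_i+E)}-1)/\xi_i$. So $\bA_i\bX$ is GP above zero with scale $\bA_i\bsigma$ and shape $\xi_i$. If no row is mixed, then comparison with \eqref{eq:GPU}, in which only $t>0$ contributes, shows that the conditional law is $\GPU(\bA\bsigma,\bxi,\law(\bU))$.

Conversely, suppose that the conditional law is GP and that some row is mixed. Every $\bA_i\bX$ is GP above zero. For a mixed row $i$, apply Theorem~\ref{thm:one} to the components with $a_{i,j}>0$; sums over $j$ below are restricted to these. Their shapes are nonzero, $\xi_i>0$, and $m_i:=\sum_ja_{i,j}\sigma_j/\gamma_j\ge0$. The $i$-th margin has shape $\xi_i$ and scale $\xi_i(m_i+b_i)$ for some $b_i>0$.

Let $\Phi_t$ be the map in \eqref{eq:flow} for the conditional law of $\bA\bX$, and put $A^{(t)}=\Phi_{-t}\circ\bA\circ\Psi_t$. Let $B\subset\Omega$ be a Borel set and let $t\ge0$, so that $\Phi_tB\subset\Omega$. Using \eqref{eq:flow} for both GP laws, we get
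\begin{equation}
\label{eq:At}
 \Pr[\bA\bX\in B]=e^t\Pr[\bA\bX\in\Phi_tB]=\Lambda\{\bx:A^{(t)}(\bx)\in B\}.
\end{equation}
For an unmixed row, $A_i^{(t)}(\bx)=\bA_i\bx$. For a mixed row, with $w_j=x_j+\sigma_j/\gamma_j$,
\[
 A_i^{(t)}(\bx)=\sum_ja_{i,j}e^{(\gamma_j-\xi_i)t}w_j+e^{-\xi_it}b_i-m_i-b_i .
\]
So $A^{(t)}$ converges pointwise, as $t\to\infty$, to an affine map $A^{(\infty)}$. Its linear part has entries $a_{i,j}\ind\{\gamma_j=\xi_i\}$.

Under $\Lambda$, the coordinate $w_j$ has the sign of $\gamma_j$. Hence, if $t\ge1$ and $A^{(t)}(\bx)\in\Omega$, then either $\bx\not\le\bzero$, or $\sum_{j:\gamma_j>0}a_{i,j}w_j>b_i(1-e^{-\xi_i})$ for some mixed row $i$. These conditions define a set of finite $\Lambda$-measure that does not depend on $t$. Apply dominated convergence to bounded continuous functions vanishing outside the open set $\Omega$. It follows that \eqref{eq:At} extends to the limit:
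\begin{equation}
\label{eq:Ainf}
 \Lambda\{\bA\bx\in B\}=\Pr[\bA\bX\in B]=\Lambda\{A^{(\infty)}(\bx)\in B\},\qquad B\subset\Omega .
\end{equation}

Since $\bX$ has a density and $\bA$ has rank $d$, this measure on $\Omega$ is not carried by an affine subspace of dimension less than $d$. So the linear part of $A^{(\infty)}$ has rank $d$. By its block structure, for each $\xi$ the rows of $A^{(\infty)}$ with $\xi_i=\xi$ determine the coordinates $x_j$ with $\gamma_j=\xi$.

Choose a mixed row $i$ with $\xi_i$ minimal. The nonconstant affine function
\[
 s(\bx)=\bA_i\bx-A_i^{(\infty)}(\bx)=\sum_{j:\gamma_j<\xi_i}a_{i,j}w_j+b_i
\]
is determined by the rows $l$ with $\xi_l<\xi_i$. These rows are unmixed, so they are the same for $\bA$ and $A^{(\infty)}$. By \eqref{eq:Ainf}, for every $y>0$,
\[
 \Lambda\{s>0,\ \bA_i\bx>y\}=\Lambda\{s>0,\ \bA_i\bx-s>y\}<\infty,
\]
and likewise with $s<0$ in place of $s>0$. In each identity one set contains the other, so their difference is null. Taking the union over rational $y>0$ gives $\Lambda\{s\ne0,\ \bA_i\bx>0\}=0$. Thus $s(\bX)=0$ with positive probability, which is impossible for a vector with a density.
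\end{proof}

\section{Supplementary proofs}
\label{app:suppl}

We keep the notation of \eqref{eq:psi}, with $N\ne\varnothing$, and note that $\beta_j=1/(1+\kappa_j)$ in \eqref{eq:stable}. The letters $c$ and $C$ denote positive constants that may change from line to line.

\begin{proposition}
\label{prop:nu}
For every $b>0$, there is a finite, absolutely continuous measure $\nu$ on $(0,\infty)^I\times(0,\infty)^N$ that satisfies \eqref{eq:nu1} and \eqref{eq:nu2}.
\end{proposition}

We start from a solution carried by $\{\beps=\bzero\}$. We then repeatedly move a fixed fraction of the remaining mass into $\{\beps>\bzero\}$, correcting each time the error made in \eqref{eq:nu1}.

Densities and integrals on $(0,\infty)^N$ are taken with respect to $\diff^*\br=\prod_j\diff r_j/r_j$. For an integrable real function $p$ and for $y>0$, put
\begin{gather*}
 \|p\|=\int\Bigl(1+\sum_{j\in N}r_j^{-\alpha/\kappa_j}\Bigr)|p(\br)|\,\diff^*\br,
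 \qquad
 \cT p(y)=\int k(y;\bzero,\br)\,p(\br)\,\diff^*\br,\\
 \cG p(\br)=\frac{1}{\Gamma(1+\alpha)}\int_0^\infty p(\br t^{-\bkappa})\,t^\alpha e^{-t}\,\diff t .
\end{gather*}
Note that $0<k(y;\bzero,\br)\le y^{-\alpha}$ and $\|\cG p\|\le C\|p\|$. Further, $\cG$ maps bounded continuous functions to continuous ones.

\begin{lemma}
\label{lem:laplace}
For integrable $f$ and $y>0$,
\[
 \cT\cG f(y)=\frac{1}{\Gamma(\alpha)}\int_0^\infty e^{-\theta y}\theta^{\alpha-1}h_f(\theta)\,\diff\theta,
 \qquad h_f(\theta)=\int\exp\Bigl(-\sum_{j\in N}x_j\theta^{1+\kappa_j}\Bigr)f(\bx)\,\diff^*\bx .
\]
\end{lemma}

\begin{proof}
The left-hand side is the integral, against $f(\bx)\,\diff^*\bx$, of
\[
 \frac{1}{\Gamma(\alpha)}\int_0^\infty\!\!\int_0^\infty\ind\Bigl\{v>y+\sum_jx_j(t/v)^{\kappa_j}\Bigr\}\,v^{-\alpha-1}t^\alpha e^{-t}\,\diff t\,\diff v .
\]
Substituting $t=\theta v$ turns the measure into $\theta^\alpha e^{-\theta v}\,\diff\theta\,\diff v$. Now integrate over $v$.
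\end{proof}

Let $f_0$ be the joint density of independent variables $V_j$ as in \eqref{eq:stable}, with $\sum_j\lambda_j=b$. The density of $V_j$ with respect to $\diff x/x$ is bounded, continuous and positive, and it is asymptotic to a positive multiple of $x^{-\beta_j}$ as $x\to\infty$ \citep[Chapter~2]{Zol86}. Put $p_0=\cG f_0$. Since $h_{f_0}(\theta)=e^{-b\theta}$, and since all negative moments of $V_j$ are finite,
\begin{equation}
\label{eq:p0}
 \cT p_0(y)=(y+b)^{-\alpha},\qquad\|p_0\|<\infty .
\end{equation}
If $I=\varnothing$, this already proves Proposition~\ref{prop:nu}. From now on, $I\ne\varnothing$.

Put $B=\sum_j\beta_j\kappa_j$ and $n=2+\alpha+B$. Fix an integer $M$ with $M\kappa_j\ge n$ for all $j\in N$, and let $f_M(\bx)=\prod_jx_j^Me^{-x_j}$.

\begin{lemma}
\label{lem:dom}
We have $p_0(\br)\ge c\exp(-C\sum_j|\log r_j|)$ and $\cG f_M\le Cp_0$.
\end{lemma}

\begin{proof}
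Put $\Pi(\br)=\prod_jr_j^{-\beta_j}$ and $t_0=\min(1,\min_jr_j^{1/\kappa_j})$. For $t\le t_0$, all coordinates of $\br t^{-\bkappa}$ are at least one, so $f_0(\br t^{-\bkappa})\ge c\,\Pi(\br)t^B$. Hence
\[
 p_0(\br)\ge c\,\Pi(\br)\,t_0^{1+\alpha+B},
\]
which gives the first claim. Next, $f_M(\bx)\le C\,\Pi(\bx)\min(1,\min_jx_j^{1/\kappa_j})^n$ and $e^{-t}\le C\min(1,1/t)^n$. Therefore
\[
 \cG f_M(\br)\le C\,\Pi(\br)\int_0^\infty t^{\alpha+B}\min(1,t_0/t)^n\,\diff t\le C\,\Pi(\br)\,t_0^{1+\alpha+B}.\qedhere
\]
\end{proof}

Let $\mathcal P$ be the class of continuous, integrable functions $p$ such that $p\ge cp_0$ for some $c>0$.

\begin{lemma}
\label{lem:step}
Let $p\in\mathcal P$ and $\eta>0$. There exist a function $\omega$ and a finite, absolutely continuous measure $\nu'$ on $(0,\infty)^I\times(0,\infty)^N$, with $\br$-marginal density $g$, such that $p'=p-g-\omega$ belongs to $\mathcal P$ and
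\begin{gather*}
 \cT p(y)=\int k(y;\beps,\br)\,\diff\nu'+\cT p'(y),\qquad y>0,\\
 \int p'\le\frac45\int p,\qquad\|\omega\|\le\eta,\qquad\int\sum_{j\in I}\varepsilon_j^{\alpha/\rho_j}\,\diff\nu'\le\eta .
\end{gather*}
\end{lemma}

\begin{proof}
\emph{Step 1: the measure.} Choose a continuous $\varphi$ with compact support such that $0\le\varphi\le p/3$ and $\int\varphi\ge\frac14\int p$. Let $\log L$ be normal with mean zero and variance $s^2>0$, and put $g(\br)=\expec[\varphi(\br L^{-1-\bkappa})]$. Then $g$ is continuous and $\int g=\int\varphi$.

As $s\to0$, we have $g\to\varphi$ uniformly. At distance $D\ge1$ from the support of $\varphi$, measured in logarithmic coordinates, we have $g\le Ce^{-cD^2/s^2}$, whereas $p\ge ce^{-CD}$ by Lemma~\ref{lem:dom}. We can therefore fix $s$ so small that $g\le p/2$ everywhere.

Let $\bm e$ be uniform on $[1,2]^I$. For $0<\delta\le1$, let $\nu_\delta$ be the image of $\varphi(\br)\,\diff^*\br\otimes\law(\bm e)\otimes\law(L)$ under
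\[
 (\br,\bm e,L)\mapsto(\delta L^{1-\brho}\bm e,\ L^{1+\bkappa}\br).
\]
It is a mixture over $L$ of absolutely continuous measures, so it is absolutely continuous. Its $\br$-marginal density is $g$. By \eqref{eq:scaling},
\begin{equation}
\label{eq:error}
 \int k(y;\beps,\br)\,\diff\nu_\delta-\cT g(y)=\expec[L^{-\alpha}\Delta(y/L)],
\end{equation}
where
\[
 \Delta(y)=\int\expec[k(y;\delta\bm e,\br)-k(y;\bzero,\br)]\,\varphi(\br)\,\diff^*\br .
\]
We will write the error \eqref{eq:error} as $\cT\omega$, with $\omega\le C\delta p_0$. In the rest of the proof, no constant depends on $\delta$.

\emph{Step 2: the error as a Laplace transform.} The function $k$ is smooth, so each derivative of $\Delta$ is $O(\delta)$ on $[0,1]$. With $v=\psi^{-1}(y)$, we have
\[
 \partial k/\partial\varepsilon_j=\alpha v^{\rho_j-\alpha-1}/\psi'(v).
\]
Put $z_1=1-\max_j\rho_j\in(0,1)$. Uniformly for $y\ge1$, $\beps\in[0,2]^I$ and $\br$ in the support of $\varphi$, both $v/y$ and $\psi'(v)$ are bounded away from zero and equal to $1+O(y^{-z_1})$. Integrating along the segment from $\bzero$ to $\delta\bm e$, we find $A>0$ and $z_2\in(z_1,1)$ such that
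\begin{equation}
\label{eq:Delta}
 \Delta(y)=A\delta\,y^{-\alpha-z_1}+O(\delta\,y^{-\alpha-z_2}),\qquad y\ge1 .
\end{equation}

The Mellin transform $\widehat\Delta(q)=\int_0^\infty y^{q-1}\Delta(y)\,\diff y$ converges for $0<\Re q<\alpha+z_1$. Split the integral at $y=1$, and use Taylor's formula on $[0,1]$ and \eqref{eq:Delta} on $[1,\infty)$. For every integer $l_0\ge1$, this gives
\[
 \widehat\Delta(q)=\sum_{l=0}^{l_0-1}\frac{\Delta^{(l)}(0)}{l!\,(q+l)}+\frac{A\delta}{\alpha+z_1-q}+\mathcal R(q).
\]
The remainder $\mathcal R$ is holomorphic for $-l_0<\Re q<\alpha+z_2$, and it is $O(\delta)$ on closed substrips. Define
\[
 H(z)=\frac{\Gamma(\alpha)}{\Gamma(\alpha+z)}\,\widehat\Delta(\alpha+z)\,e^{s^2z^2/2}.
\]
The entire function $1/\Gamma$ vanishes at $0,-1,-2,\ldots$ and grows at most exponentially in vertical strips. Hence $H$ has the following property.
\begin{itemize}
\item[$(*)$] It is meromorphic for $\Re z<z_2$ and real on the real axis. Its only pole is a simple one at $z_1$, with residue $-A'\delta$, where $A'>0$ does not depend on $\delta$. On each closed vertical strip of finite width in $\Re z<z_2$, we have $|(z-z_1)H(z)|\le C\delta e^{-c(\Im z)^2}$.
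\end{itemize}
The right-hand side of \eqref{eq:error} is continuous in $y$, and its Mellin transform at $q=\alpha+z$ is $\widehat\Delta(\alpha+z)e^{s^2z^2/2}$. Invert this transform on the line $\Re z=-\alpha/2$, and use the identity $\Gamma(\alpha+z)y^{-\alpha-z}=\int_0^\infty e^{-\theta y}\theta^{\alpha+z-1}\,\diff\theta$. By Fubini's theorem,
\begin{equation}
\label{eq:h}
 \expec[L^{-\alpha}\Delta(y/L)]=\frac{1}{\Gamma(\alpha)}\int_0^\infty e^{-\theta y}\theta^{\alpha-1}h(\theta)\,\diff\theta,
 \qquad h(\theta)=\frac{1}{2\pi i}\int_{\Re z=-\alpha/2}\theta^zH(z)\,\diff z .
\end{equation}

\emph{Step 3: the correction.} Fix $j_0\in N$ and put $\beta=\beta_{j_0}$. Expand
\[
 Q(\theta)=\prod_{j\in N\setminus\{j_0\}}(1+\theta^{1+\kappa_j})^M=1+\sum_lq_l\theta^{n_l}.
\]
The sum is finite, possibly empty, and all $n_l>1$. Since $z_2-n_l<0$, the function $\widetilde H(z)=H(z)+\sum_lq_lH(z-n_l)$ also has property $(*)$. Shifting contours gives
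\[
 Q(\theta)h(\theta)=\frac{1}{2\pi i}\int_{\Re z=-\alpha/2}\theta^z\widetilde H(z)\,\diff z .
\]
Define the continuous real function
\[
 \chi(x)=\frac{1}{2\pi i}\int_{\Re z=-\alpha/2}\frac{x^{-\beta z}}{\Gamma(-\beta z)}\,\widetilde H(z)\,\diff z,\qquad x>0 .
\]
By Fubini's theorem,
\begin{equation}
\label{eq:chi}
 \int_0^\infty\exp(-x\theta^{1/\beta})\,\chi(x)\,\frac{\diff x}{x}=Q(\theta)h(\theta).
\end{equation}
Moving the line of integration to $\Re z=-M/\beta$ shows that $|\chi(x)|\le C\delta x^M$. Moving it past the pole, to $\Re z=z_3\in(z_1,z_2)$, shows that
\[
 \chi(x)=\frac{A'\delta}{\Gamma(-\beta z_1)}\,x^{-\beta z_1}+O(\delta x^{-\beta z_3}).
\]
As $0<\beta z_1<1$, we have $\Gamma(-\beta z_1)<0$. So $\chi(x)\le0$ for all $x$ beyond a point that does not depend on $\delta$. Consequently, for all $x>0$,
\begin{equation}
\label{eq:chibounds}
 \chi(x)\le C\delta x^Me^{-x},\qquad|\chi(x)|\le C\delta\min(x^M,x^{-\beta z_1}).
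\end{equation}

Now put
\[
 f(\bx)=\chi(x_{j_0})\prod_{j\in N\setminus\{j_0\}}\frac{x_j^Me^{-x_j}}{\Gamma(M)},\qquad\omega=\cG f .
\]
By \eqref{eq:chi}, we have $h_f=h$. By Lemma~\ref{lem:laplace} and \eqref{eq:h}, the function $\cT\omega$ equals the error \eqref{eq:error}. The function $\omega$ is continuous. The first bound in \eqref{eq:chibounds} and Lemma~\ref{lem:dom} give $\omega\le C\delta p_0$. The second bound and $M>\max_j\alpha/\kappa_j$ give $\|\omega\|\le C\delta$.

\emph{Step 4: choice of $\delta$.} Take $\nu'=\nu_\delta$. The identity for $\cT p$ holds by Step~3. Moreover,
\[
 p'\ge p/2-C\delta p_0,\qquad\int p'\le\frac34\int p+C\delta,\qquad
 \int\sum_{j\in I}\varepsilon_j^{\alpha/\rho_j}\,\diff\nu_\delta\le C\delta^\alpha,
\]
where the last bound uses that $L$ has moments of all orders. All the requirements are met for sufficiently small $\delta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nu}]
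Start from $p_0\in\mathcal P$. For $l=1,2,\ldots$, apply Lemma~\ref{lem:step} to $p_{l-1}$ with $\eta=2^{-l}$. This yields $\nu_l$, $g_l$, $\omega_l$ and $p_l=p_{l-1}-g_l-\omega_l\in\mathcal P$. The measure $\nu=\sum_l\nu_l$ is absolutely continuous.

Since $0\le\cT p_l(y)\le y^{-\alpha}(4/5)^l\to0$, telescoping and \eqref{eq:p0} give \eqref{eq:nu1}. Since every $p_l$ is nonnegative, we have $\sum_lg_l\le p_0+\sum_l|\omega_l|$, and so $\|\sum_lg_l\|\le\|p_0\|+1$. Thus $\nu$ is finite, and the terms in \eqref{eq:nu2} that involve $\br$ are integrable. The terms that involve $\beps$ contribute at most $\sum_l2^{-l}=1$.
\end{proof}

\end{document}
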